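# The Limits of Radius Tuning in Wasserstein Distributionally Robust Linear Quadratic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wasserstein distributionally robust (DR) control relies on one parameter, the radius, to protect a data-driven design from overfitting. We study how much protection the best radius can give in finite-horizon linear quadratic control with linear output feedback. Let $k$ be the number of scalar measurements over the horizon, and suppose that $N=k+1+g$ noise trajectories are available, with $g\ge0$. For every $\delta\in(0,1)$ and all large $k$, we construct a scalar plant with standard Gaussian noise on which, with probability $1-\delta$, every DR controller at every radius has relative excess cost at least $(1-\delta)k/(g+C_\delta\sqrt k)$. For well-conditioned Gaussian noise this is nearly the worst case. On every plant, with high probability, radius zero achieves $(1+o(1))k/g$ when $g\gg\sqrt k$, and a suitable radius achieves $O(\kappa\sqrt k\log^3k)$ when $g\le k$, where $\kappa$ is the condition number of the noise covariance. Hence, for tolerances $\epsilon=o(\sqrt k)$, the worst-case Gaussian sample complexity is $k+(1+o(1))k/\epsilon$, with or without robustness. For a mixture of two Gaussians, the excess cost can remain of order $k$ at every radius even when $N-1$ is a large fixed multiple of $k$.

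## I. Introduction

A controller designed from recorded disturbance trajectories can exploit correlations that a white-noise model would miss. It can also exploit correlations that appear in the record by chance, and then perform poorly once deployed. This is an instance of the optimizer's curse [2]. Wasserstein DR optimization responds by minimizing the worst expected cost over a ball of laws around a nominal one [3]. In linear quadratic control the approach is tractable, and affine policies are known to be optimal for Gaussian or elliptical nominal laws [4], [5].

Martin and Belgioioso [1] recently compared the data-driven DR controller with the oracle that knows the true noise law. They bound the relative excess cost whenever the ball contains that law. Under a light-tail assumption, they deduce that order $\epsilon^{-d}$ samples suffice for a small tolerance $\epsilon$, where $d$ is the dimension of the noise trajectory. Their experiments, which use Gaussian noise, suggest that far fewer samples are needed, and show that a positive radius can help when data are scarce. Guarantees for radii too small to cover the true law are also known in general DR optimization [6]. These results are sufficient conditions. They do not say where better analysis or better tuning must stop.

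In this paper, we let an oracle choose the radius after seeing both the data and the true law, so that our lower bounds apply to every tuning rule. With $k$ scalar measurements and $N=k+1+g$ samples, $g\ge 0$, we first exhibit a plant with Gaussian noise whose excess cost is at least about $k/(g+C\sqrt k)$ at all radii. For $g\gg\sqrt k$ this matches the worst case of radius zero, including the leading constant. We then prove that the saturation at $\sqrt k$ is real. For every plant with well-conditioned Gaussian noise, some radius achieves $\sqrt k$ up to logarithms, even at $g=0$, where radius zero can lose a factor of order $k$. The main step is a bound on the nuclear norm of the adversary's perturbation of the data. Last, we show that this gain disappears for a mixture of two Gaussians.

The closest lower bound we know is due to Nietert and Kuhn [7]. They show that, in linear regression under a Wasserstein distribution shift, the DR estimator can be suboptimal by a dimension-dependent factor. Their constructions spread residual noise over many responses, as ours does, and use an adversary to contract a feature. Here there is no shift, the error comes from independent sampling alone, and the bound holds at all radii simultaneously. Aolaritei, Shafiee and Dörfler [8] optimize the radius for regression with one response in proportional asymptotics. Lee et al. [9] bound the nominal cost of adversarially robust control when the noise statistics are known. The blow-up of least squares near $g=0$ is classical [10], and tuned ridge regularization removes it for isotropic Gaussian designs [11]. Our results show that a tuned Wasserstein radius does not.

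## II. Problem Statement

We use the setting of [1]. The system is

$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad y_t=C_tx_t+v_t,$$

with $y_t\in\mathbb R^p$ and horizon $T$. The noise trajectory $\xi=(x_0,w_0,\dots,w_{T-2},v_0,\dots,v_{T-1})\in\mathbb R^d$ has a zero-mean law $\mathbb P^\star$ whose covariance $\Sigma^\star\succ0$ has condition number $\kappa$. Let $\mathbf x,\mathbf u,\mathbf y$ stack the signals over $t=0,\dots,T-1$. Policies have the form $\mathbf u=K\mathbf y$, with $K$ in the set $\mathcal K$ of block lower-triangular matrices. For weights $\mathbf Q\succeq0$ and $\mathbf R\succ0$, the cost is

$$J(K,\mathbb P)=\mathbb E_{\mathbb P}[\mathbf x^\top\mathbf Q\mathbf x+\mathbf u^\top\mathbf R\mathbf u]=\mathbb E_{\mathbb P}\|\Phi\xi\|^2,$$

where $\Phi=\Phi(K)$ maps $\xi$ to $(\mathbf Q^{1/2}\mathbf x,\mathbf R^{1/2}\mathbf u)$. A *plant* is a system together with its weights. We assume that $J^\star=\min_KJ(K,\mathbb P^\star)$ is positive, and define the suboptimality

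$$\varsigma(K)=J(K,\mathbb P^\star)/J^\star-1 .$$

Given $N$ independent samples of $\xi$, let $\hat{\mathbb P}$ be their empirical law after subtracting the sample mean, and let $\hat\Sigma$ be its covariance. The DR cost $J_{\rm dr}(K)$ is the supremum of $J(K,\mathbb P)$ over the zero-mean laws within 2-Wasserstein distance $\rho$ of $\hat{\mathbb P}$. We write $\mathcal K_{\rm dr}(\rho)$ for its set of minimizers and study

$$\varsigma_{\rm opt}=\inf\{\varsigma(K):\rho\ge0,\ K\in\mathcal K_{\rm dr}(\rho)\}.$$

No rule for selecting the radius or breaking ties can do better than this random variable. Throughout,

$$k=pT,\qquad \nu=N-1,\qquad g=\nu-k\ge0 .$$

The matrix $\hat\Sigma$ is allowed to be singular. We address two questions.

> 1) How large can $\varsigma_{\rm opt}$ be, as a function of $k$ and $N$?
>
> 2) In the worst case, how many samples does the best radius save relative to $\rho=0$?

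We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $G^+$ for the pseudoinverse. The letter $C$ denotes an absolute constant that may change between occurrences, and $a\lesssim b$ means $a\le Cb$.

## III. Main Results

Section III-A rewrites the DR problem in matrix form. Section III-B proves the lower bound. Section III-C gives the upper bounds and the sample complexity.

### A. Matrix formulation

For a matrix $X$ with $XX^\top=\hat\Sigma$ and for $\lambda>0$, let

$$F_\lambda(\Phi)=\sup_\Delta\ \|\Phi(X+\Delta)\|_F^2-\lambda\|\Delta\|_F^2. \tag{1}$$

The next lemma is standard Wasserstein duality [3]. We include a proof to cover the zero-mean constraint and singular $\hat\Sigma$.

**Lemma 1.** *The value $F_\lambda(\Phi)$ depends on $X$ only through $\hat\Sigma$, and is infinite if $\lambda<\|\Phi\|^2$. For $\rho>0$,*

$$J_{\rm dr}(K)=\min_{\lambda>0}\ \lambda\rho^2+F_\lambda(\Phi(K)).$$

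*Proof.* Let $(\gamma_i,e_i)$ be orthonormal eigenpairs of $\Phi^\top\Phi$, and put $a_i=e_i^\top\hat\Sigma e_i$ and $\gamma=\|\Phi\|^2>0$. Maximizing in this basis gives $F_\lambda=\infty$ for $\lambda<\gamma$, and

$$F_\lambda(\Phi)=\sum_{i:\,a_i>0}\frac{a_i\lambda\gamma_i}{\lambda-\gamma_i}\in[0,\infty]\qquad\text{for }\lambda\ge\gamma .$$

Integrating $\|\Phi\xi\|^2-\lambda\|\xi-\hat\xi\|^2$ against any coupling with $\hat\xi\sim\hat{\mathbb P}$ shows that $J_{\rm dr}\le\lambda\rho^2+F_\lambda$.

For the converse, multiply the $e_i$-component of $\hat\xi$ by $\lambda/(\lambda-\gamma_i)$ whenever $a_i>0$. The resulting law has zero mean, squared transport cost $\phi(\lambda)=\sum_{a_i>0}a_i\gamma_i^2/(\lambda-\gamma_i)^2$, and control cost $\lambda\phi(\lambda)+F_\lambda$. If $\phi(\gamma)\ge\rho^2$, choose $\lambda$ with $\phi(\lambda)=\rho^2$. Otherwise take $\lambda=\gamma$, and add $\pm(\rho^2-\phi(\gamma))^{1/2}$ times a top eigenvector, with an independent uniform sign. In both cases equality holds. ∎

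Scaling all samples by a positive constant only rescales $\rho$, and preserves the minimizers of $F_\lambda$. We may therefore use any $X$ for which $XX^\top$ is a positive multiple of $\hat\Sigma$. Our default is the $d\times N$ sample matrix times $O$, where $O\in\mathbb R^{N\times\nu}$ has orthonormal columns orthogonal to the all-ones vector. If $\mathbb P^\star=\mathcal N(0,SS^\top)$, then $X=SG$ with $G$ a $d\times\nu$ standard Gaussian matrix.

Next, causality reduces the closed-loop maps to a nested sparsity pattern.

**Lemma 2.** *After orthogonal changes of coordinates in the domain and codomain of $\Phi$, the set $\{\Phi(K):K\in\mathcal K\}$ is a translate of*

$$\mathcal L=\{L: L_{ij}=0\text{ whenever }j>k_i\},$$

*for some integers $0\le k_i\le k$.*

*Proof.* We use purified outputs, as in [4], [5]. Write $\mathbf y=V\xi+D\mathbf u$. Here $D$ is strictly block lower triangular, and $V$ has full row rank $k$ because it contains an identity block. The map $K\mapsto Y=(I-KD)^{-1}K$ is a bijection of $\mathcal K$, and $\mathbf u=YV\xi$. Hence $\Phi=\Phi(0)+UYV$, where $U$ has full column rank because $\mathbf R\succ0$.

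Factor $U=U_0\Lambda_1$ and $V=\Lambda_2V_0$, where $U_0$ and $V_0^\top$ have orthonormal columns and $\Lambda_1,\Lambda_2$ are invertible and lower triangular. Then $\Lambda_1\mathcal K\Lambda_2=\mathcal K$. Completing $U_0$ and $V_0$ to orthogonal matrices proves the claim. ∎

These coordinate changes preserve costs, Wasserstein distances and the spectrum of $\Sigma^\star$. In the new coordinates, write $\Sigma^\star=SS^\top$ with $S$ lower triangular. Since $\mathcal LS=\mathcal L$, the matrix $\Psi=\Phi S$ ranges over $M+\mathcal L$ for some $M\perp\mathcal L$, and

$$J^\star=\|M\|_F^2,\qquad \varsigma(K)=\|\Psi-M\|_F^2/\|M\|_F^2. \tag{2}$$

We also need three known facts. Part (a) is classical least-squares theory [10]. Parts (b) and (c) are special cases of [12, Propositions 10.4 and 10.1].

**Lemma 3.** *Let $G$ be a $c\times\nu$ standard Gaussian matrix with $b=\nu-c\ge0$, and let $z$ be an independent standard Gaussian row in $\mathbb R^\nu$.*

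*(a) We have $\|z(I-G^+G)\|^2\sim\chi^2_b$ and $\|zG^+\|^2\sim\chi_c^2/\chi^2_{b+1}$, a ratio of independent variables. For $b\ge4$, this ratio has mean $\frac c{b-1}=\mathbb E\|G^+\|_F^2$ and variance $\frac{2c(\nu-1)}{(b-1)^2(b-3)}$.*

*(b) For $b\ge4$, $\|G^+\|\le6\sqrt\nu/b$ with probability at least $1-2^{-b}$.*

*(c) If $B$ is fixed and $W$ is standard Gaussian with $h$ rows, then $\mathbb E\|WB\|\le\|B\|_F+\sqrt h\,\|B\|$.*

### B. A suboptimality lower bound for all radii

Let $T=k$, $1\le h\le k/2$, and $q,r>0$. With $\mathcal W=\{k-h-1,\dots,k-2\}$, consider the scalar plant

$$x_{t+1}=u_t+w_t,\qquad y_t=v_t,\qquad \text{cost}\quad qx_0^2+\sum_{t\in\mathcal W}x_{t+1}^2+r\sum_{t=0}^{k-1}u_t^2. \tag{3}$$

If $\Sigma^\star=I$, the oracle is $K=0$ and $J^\star=q+h$. Writing $K_{\mathcal W}$ for the rows of $K$ indexed by $\mathcal W$, we have

$$\varsigma(K)\ge(1+r)\|K_{\mathcal W}\|_F^2/(q+h). \tag{4}$$

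The role of the initial cost $qx_0^2$ is to force $\lambda\ge q$ at every radius. Gains of operator norm well below $\sqrt q$ are then barely penalized, although they can have a large Frobenius norm.

To make this precise, let $V\in\mathbb R^{k\times\nu}$ and $W\in\mathbb R^{h\times\nu}$ be the rows of $X$ belonging to $(v_t)_{t<k}$ and $(w_t)_{t\in\mathcal W}$. Let $V_0$ be the first $k-h$ rows of $V$. These measurements are available at every time in $\mathcal W$. Let $\Pi$ and $\Pi_0$ project onto the row spaces of $V$ and $V_0$, and let $\sigma_j,e_j$ be the singular values and right singular vectors of $V$. Define

$$\Theta_0=[\,WV_0^+,\ 0\,]\in\mathbb R^{h\times k},\qquad \mathcal E(\Theta)=\|\Theta V-W\|_F^2,$$

$$\mathcal A_\mu=\sum_{j=1}^k\frac{\mu}{\mu+\sigma_j^2}\|We_j\|^2,\qquad \mathcal B=\|W(\Pi-\Pi_0)\|_F^2 .$$

**Proposition 1.** *For the plant (3), suppose that $\Sigma^\star=I$, $q\ge2$, $V$ has rank $k$, and $\|\Theta_0\|^2\le q/4$. Then, for every $\mu>0$,*

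$$(1+r)(q+h)\,\mu\,\varsigma_{\rm opt}\ \ge\ \mathcal A_\mu-\mathcal B-\frac{4\|\Theta_0\|^2}{q}\,\mathcal E(\Theta_0). \tag{5}$$

*Proof.* Let $K\in\mathcal K_{\rm dr}(\rho)$ with $\rho>0$. By Lemma 1, $K$ minimizes $F_\lambda$, with finite value, for some $\lambda\ge\|\Phi(K)\|^2\ge q$.

In (1), the row of $x_0$ contributes a finite constant independent of $K$. Let $\Delta_v$ be the perturbation of $V$, and put $U=K_{\mathcal W}(V+\Delta_v)$. Maximizing over the perturbation of $W$ turns the remaining state cost into $\theta\|U+W\|_F^2$, where $\theta=\lambda/(\lambda-1)\in(1,2]$. With $\vartheta=\theta/(\theta+r)\ge1/(1+r)$,

$$\theta\|U+W\|_F^2+r\|U\|_F^2=(\theta+r)\|U+\vartheta W\|_F^2+r\vartheta\|W\|_F^2 .$$

Write $K_{\mathcal W}=-\vartheta\Theta$ and $\tau=\theta\vartheta\le2$. It follows that $K$ minimizes

$$\sup_{\Delta_v}\ \tau\|\Theta(V+\Delta_v)-W\|_F^2+r\|K_{\mathcal W^c}(V+\Delta_v)\|_F^2-\lambda\|\Delta_v\|_F^2 .$$

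Taking $\Delta_v=0$ shows that the value at $K$ is at least $\tau\mathcal E(\Theta)$. At the causal controller given by $\Theta_0$ and $K_{\mathcal W^c}=0$, the value is at most

$$\sup_{z\ge0}\ \tau\big(\mathcal E(\Theta_0)^{1/2}+\|\Theta_0\|z\big)^2-\lambda z^2=\frac{\tau\mathcal E(\Theta_0)}{1-\tau\|\Theta_0\|^2/\lambda}.$$

Since $\tau\|\Theta_0\|^2/\lambda\le2\|\Theta_0\|^2/q\le1/2$, we obtain

$$\mathcal E(\Theta)\le(1+4\|\Theta_0\|^2/q)\,\mathcal E(\Theta_0). \tag{6}$$

For $\rho=0$, the same argument with $\theta=1$ and no perturbation also gives (6).

The minimum value of a ridge regression gives

$$\mathcal E(\Theta)+\mu\|\Theta\|_F^2\ge\|W(I-\Pi)\|_F^2+\mathcal A_\mu ,$$

while $\mathcal E(\Theta_0)=\|W(I-\Pi)\|_F^2+\mathcal B$. By (6), $\mu\|\Theta\|_F^2$ is at least the right side of (5). By (4), $\|\Theta\|_F^2\le(1+r)(q+h)\varsigma(K)$. ∎

The right side of (5) does not involve the radius. It remains to estimate it.

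**Theorem 1.** *For every $\delta\in(0,1)$ there is a constant $C_\delta$ with the following property. For each $k\ge C_\delta$ there is a plant (3) such that, for $\mathbb P^\star=\mathcal N(0,I)$ and each $N\ge k+1$, with probability at least $1-\delta$,*

$$\varsigma_{\rm opt}\ \ge\ (1-\delta)\,\frac{k}{g+C_\delta\sqrt k}.$$

*Proof.* The matrices $V$ and $W$ are independent and standard Gaussian. Fix $s\in(0,k)$ and set

$$\mu=\frac{(g+s)(s+1)}{k-s},\qquad t_\mu=\sum_{j=1}^k\frac\mu{\mu+\sigma_j^2},\qquad \bar t=\mathbb E\,t_\mu .$$

We first show that $\bar t\ge s$, using the resolvent argument behind the Marchenko–Pastur law [13]. Let $z$ be a column of $V$, and let $V_-$ consist of the other columns. The corresponding diagonal entry of $\mu(\mu I+V^\top V)^{-1}$ equals

$$\big(1+z^\top(\mu I+V_-V_-^\top)^{-1}z\big)^{-1}.$$

These $\nu$ entries sum to $g+t_\mu$. For $A\succeq0$, a positive semidefinite rank-one update of $A$ decreases $\operatorname{Tr}\mu(\mu I+A)^{-1}$ by an amount in $[0,1]$. Hence the quadratic form above has mean at most $(\bar t+1)/\mu$. Jensen's inequality gives

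$$g+\bar t\ge\frac{g+k}{1+(\bar t+1)/\mu},\qquad\text{that is,}\qquad \frac{(g+\bar t)(\bar t+1)}{k-\bar t}\ge\mu .$$

The last fraction is strictly increasing in $\bar t\in(0,k)$, so $\bar t\ge s$.

By the same rank-one fact, replacing one row of $V$ changes $t_\mu$ by at most $1$. The Efron–Stein inequality gives $\operatorname{Var}t_\mu\le k/2$. Given $V$, the variable $\mathcal A_\mu/h$ has mean $t_\mu$ and variance at most $2k/h$. Thus $\mathcal A_\mu/h$ has mean at least $s$ and variance at most $3k$.

Put $a=g+h$. Then $\mathcal B\sim\chi^2_{h^2}$ and $\mathcal E(\Theta_0)\sim\chi^2_{ha}$. To bound $\Theta_0$, apply Lemma 3 to $V_0$, for which $b=a$, and note that

$$h\nu/a^2=h(a+k-h)/a^2\le k/a .$$

By the Markov and Chebyshev inequalities, there is $C_1\ge1$, depending only on $\delta$, such that whenever $h\ge C_1$, with probability at least $1-\delta$,

$$\mathcal A_\mu\ge h(s-C_1\sqrt k),\quad \mathcal B\le C_1h^2,\quad \mathcal E(\Theta_0)\le C_1ha,\quad \|\Theta_0\|^2\le C_1k/a. \tag{7}$$

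Now choose

$$q=\sqrt k,\qquad h=\big\lceil\max\{4C_1,8/\delta\}\sqrt k\,\big\rceil,\qquad r=\delta/8,\qquad s=C_2\sqrt k .$$

None of these depends on $N$. On the event (7) we have $\|\Theta_0\|^2\le q/4$. If $C_2=C_2(\delta)$ is large enough, the right side of (5) is at least

$$h\big(s-C_1\sqrt k-C_1h-4C_1^2\sqrt k\big)\ge(1-\delta/8)\,h(s+1).$$

For $k$ so large that $q\ge2$, $h\le k/2$ and $s\le\delta k/8$, Proposition 1 yields

$$\varsigma_{\rm opt}\ge\frac{1-\delta/8}{1+r}\cdot\frac h{q+h}\cdot\frac{k-s}{g+s}\ge(1-\delta/8)^4\,\frac k{g+C_2\sqrt k}. \qquad ∎$$

For $g\ll k$, this large loss is caused by the design method. Indeed, the controller that ignores the data and minimizes $\|\Phi\|_F$ has $\varsigma\le\kappa-1$ on every plant, because $J(K,\mathbb P^\star)/\|\Phi\|_F^2$ always lies between the extreme eigenvalues of $\Sigma^\star$.

### C. Upper bounds and sample complexity

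When $g\gg\sqrt k$, radius zero already matches Theorem 1.

**Proposition 2.** *Let $\mathbb P^\star$ be Gaussian and $g\ge4$. For every plant, $\mathcal K_{\rm dr}(0)$ almost surely consists of a single controller $K_0$, and*

$$\mathbb E\,\varsigma(K_0)\le\frac k{g-1},\qquad \operatorname{Var}\varsigma(K_0)\lesssim\frac{k^2}{g^2}\Big(\frac1k+\frac1g\Big).$$

*Proof.* At radius zero we minimize $\|(M+L)G\|_F$ over $L\in\mathcal L$. The problem separates by rows. The free entries of row $i$ are $-M_iGG_{(i)}^+$, where $G_{(i)}$ consists of the first $k_i$ rows of $G$. Since $M\perp\mathcal L$, the row $M_iG$ is independent of $G_{(i)}$.

By (2), $\varsigma(K_0)$ is therefore a convex combination of the ratios in Lemma 3(a), with $c=k_i\le k$ and with the value zero when $k_i=0$. Their means and variances increase with $c$. The standard deviation of a convex combination is at most the largest standard deviation of its terms. ∎

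For small $g$, radius zero is much worse than the bound of Theorem 1. At $g=0$, for the plant (3) with $q=h=r=1$ and standard Gaussian noise, it gives $K_{\mathcal W}=-\Theta_0/2$. By (4) and Lemma 3(a), its suboptimality is then at least a variable distributed as $\chi^2_{k-1}/(4\chi_2^2)$, which is of order $k$. Our next result shows that, for bounded $\kappa$, a suitable radius brings this down to $\sqrt k$ on every plant, up to logarithms.

**Theorem 2.** *Let $\mathbb P^\star$ be Gaussian, $k\ge2$ and $0\le g\le k$. For an arbitrary plant, set*

$$\ell=\lceil\log_2k\rceil+4,\qquad \lambda=16\ell^2J^\star/\lambda_{\min}(\Sigma^\star).$$

*Then $F_\lambda(\Phi(K))$ has a minimizer over $\mathcal K$, and every minimizer belongs to $\mathcal K_{\rm dr}(\rho)$ for some data-dependent $\rho\ge0$. With probability at least $1-C/\sqrt k$, every minimizer satisfies*

$$\varsigma(K)\le C\kappa\sqrt k\,\log^3k .$$

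The proof is in the Appendix. The constant does not depend on the system matrices, the weights, or the state and input dimensions.

Theorem 1, Proposition 2 and Theorem 2 answer question 1) for Gaussian noise with bounded $\kappa$. At any fixed confidence level, the worst-case value of $\varsigma_{\rm opt}$ is $k/(g+\sqrt k)$ within a factor $O(\log^3k)$, and within a factor $1+o(1)$ when $g/\sqrt k\to\infty$. We now turn to question 2).

**Corollary 1.** *Fix $\zeta\in(0,1)$. Let $N^\star(k,\epsilon)$ be the least $N_0>k$ such that, for all $N\ge N_0$, all plants with $pT=k$ and all Gaussian $\mathbb P^\star$, we have $\varsigma_{\rm opt}\le\epsilon$ with probability at least $1-\zeta$. If $k\to\infty$ and $0<\epsilon=o(\sqrt k)$, then*

$$N^\star(k,\epsilon)=k+(1+o(1))\,\frac k\epsilon .$$

*The same formula holds if the radius is fixed at zero.*

*Proof.* Fix $0<\delta<\min\{1/2,1-\zeta\}$, and note that $k/\epsilon\gg\sqrt k$. If $g\ge(1+\delta)k/\epsilon$, Proposition 2 and Chebyshev's inequality give $\varsigma(K_0)\le\epsilon$ with probability tending to one, uniformly in $g$, the plant and the law. If $g=\lfloor(1-2\delta)k/\epsilon\rfloor$ and $k$ is large, Theorem 1 gives a plant with $\varsigma_{\rm opt}>\epsilon$ with probability at least $1-\delta>\zeta$. Let $\delta\to0$. ∎

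For Gaussian noise, the rate $\epsilon^{-d}$ of [1] is thus replaced by $k+k/\epsilon$, and no tuning improves even the leading constant. This is a worst-case statement. It is compatible with the gains seen on particular plants, such as the one simulated in [1].

## IV. A Non-Gaussian Example

We now show that light tails and perfect conditioning are not enough for the conclusion of Theorem 2.

**Theorem 3.** *Fix an integer $\omega\ge2$ and $\delta\in(0,1)$. There is $c>0$ such that the following holds for all large $k$ and $N=\omega k+1$. There are a plant (3) and a law $\mathbb P^\star$ with $\Sigma^\star=I$ for which $\varsigma_{\rm opt}\ge ck$ with probability at least $1-\delta$. The law is a mixture of two centered Gaussians with covariances at most $8\omega I$.*

*Conversely, if $\Sigma^\star=I$, then $\varsigma_{\rm opt}\le4k$ for every plant and every dataset.*

*Proof.* Let $x_0$ and the $w_t$ be independent standard Gaussians. Independently, let $(v_0,\dots,v_{k-1})$ be a standard Gaussian vector times an independent scalar $\eta>0$. We set $\eta^2=\eta_0^2:=C_2/k$ with probability $1-1/(8\omega)$, where $C_2$ is chosen below. The other value of $\eta^2$ is determined by $\mathbb E\eta^2=1$, and lies in $[1,8\omega]$ for $k\ge C_2$.

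With probability tending to one, at most $k/2$ samples take the larger value. Condition on such values, collected in a diagonal matrix $D$. Then $V=G(O^\top D^2O)^{1/2}$ for a $k\times\nu$ standard Gaussian $G$, and $W$ is standard Gaussian and independent of $G$. Hence

$$VV^\top-\eta_0^2GG^\top$$

is positive semidefinite with rank at most $k/2$. It follows that at least $k/2$ of the $\sigma_j$ are at most $\eta_0\|G\|$. It also follows that $\|V_0^+\|\le\|G_0^+\|/\eta_0$, where $G_0$ consists of the first $k-h$ rows of $G$.

Apply Lemma 3, the Markov and Chebyshev inequalities, and $\|\Theta_0\|\le\|W\|\|V_0^+\|$. We obtain $C_1=C_1(\omega,\delta)\ge1$ such that, with $\mu=C_1\eta_0^2k=C_1C_2$ and $k$ large, the bounds

$$\mathcal A_\mu\ge hk/8,\qquad \mathcal B\le C_1h^2,\qquad \mathcal E(\Theta_0)\le C_1hk,\qquad \|\Theta_0\|^2\le C_1k/C_2$$

hold with overall probability at least $1-\delta$. For the first bound, note that when $\|G\|^2\le C_1k$, the sum $\mathcal A_\mu$ is at least half of a chi-squared variable with at least $hk/2$ degrees of freedom.

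Take $r=1$ and $q=h=\lfloor k/(32C_1)\rfloor$. For $C_2$ large enough, $\|\Theta_0\|^2\le q/4$, and each subtracted term in (5) is at most $hk/32$. Proposition 1 gives $\varsigma_{\rm opt}\ge k/(64C_1C_2)$.

For the converse, take $XX^\top=\hat\Sigma$. By Lemma 1, $J_{\rm dr}\ge\rho^2\|\Phi\|^2$, so a minimizer exists for each $\rho>0$. Comparing it with the oracle gives

$$\rho\|\Phi\|\le\|MX\|_F+\rho\|M\| .$$

Hence $\limsup_{\rho\to\infty}\|\Phi-M\|\le2\|M\|_F$. Since $\Phi-M$ has rank at most $k$, the claim follows from (2). ∎

**Remark 1.** Assumption 1 of [1] requires $\mathbb E\exp(\|\xi\|^\gamma)<\infty$ for some $\gamma>2$, which excludes Gaussian laws. Both lower bounds nevertheless hold under it, with arbitrarily small losses in the constant and the probability. For given $N$, condition the law on a sufficiently large centered ball. The law of the dataset changes arbitrarily little in total variation. The covariance stays diagonal and is arbitrarily close to $I$, so the oracle for (3) is still $K=0$, and $\varsigma$ changes by a factor arbitrarily close to one, uniformly in $K$. Finally, rescaling to $\|\xi\|\le1$ leaves $\varsigma_{\rm opt}$ unchanged.

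## V. Conclusion

We bounded what any choice of radius can achieve in data-driven Wasserstein DR linear quadratic control with linear policies and more samples than measurements. For well-conditioned Gaussian noise, tuning caps the worst-case suboptimality at $\sqrt k$, up to logarithms. For tolerances of smaller order, it saves no samples to leading order in the worst case. For Gaussian mixtures, the suboptimality can remain of order $k$. We do not know whether the logarithms in Theorem 2 are necessary, or what the sharp dependence on $\kappa$ is.

## Appendix

*Proof of Theorem 2.* The DR controller is a least-squares fit to perturbed data, and the perturbation depends on the whole sample. We show that this perturbation has small nuclear norm. It can therefore do substantial damage in only a few directions, where the bound $\|\Phi\|^2\le\lambda$ limits the loss. Randomness enters only in Step 3.

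We work in the coordinates of Lemma 2 and scale the weights so that $\|M\|_F=1$. Put $\alpha=\|S^{-1}\|$, so that $\sqrt\lambda=4\ell\alpha$. We use the data matrix

$$X=SH,\qquad H=[\,G/\sqrt\nu,\ 0_{d\times d}\,].$$

A matrix $\Phi$ is called feasible if $\Phi S\in M+\mathcal L$.

**Step 1: a saddle point.** Let $f(\Phi,\Delta)$ be the expression maximized in (1). We claim that there are a feasible $\Phi$ and a matrix $\Delta$ such that, with $Z=\Phi(X+\Delta)$,

$$\|\Phi\|^2\le\lambda,\qquad \lambda\Delta=\Phi^\top Z,\qquad Z(X+\Delta)^\top\perp\mathcal L. \tag{8}$$

Replace the zero block of $X$ by $\varepsilon I$ to obtain $X_\varepsilon$. The corresponding $F_\lambda$ is smooth on $\{\|\Phi\|^2<\lambda\}$ and diverges at the boundary. This set contains the feasible point $MS^{-1}$, whose norm is at most $\alpha$. Hence there is an interior feasible minimizer $\Phi_\varepsilon$, with a unique maximizer $\Delta_\varepsilon$ in (1). The first-order conditions in $\Delta$ and $\Phi$ are (8) for $X_\varepsilon$.

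We have $f(\Phi_\varepsilon,\Delta_\varepsilon)\ge0$, and the last condition in (8) says that $\Phi_\varepsilon$ is a least-squares fit to $X_\varepsilon+\Delta_\varepsilon$. Therefore

$$\sqrt\lambda\|\Delta_\varepsilon\|_F\le\|Z_\varepsilon\|_F\le\|MS^{-1}(X_\varepsilon+\Delta_\varepsilon)\|_F\le\alpha(\|X_\varepsilon\|_F+\|\Delta_\varepsilon\|_F).$$

So $(\Phi_\varepsilon,\Delta_\varepsilon)$ stays bounded as $\varepsilon\to0$, and any limit point satisfies (8).

Conditions (8) say exactly that $(\Phi,\Delta)$ is a saddle point of $f$. Thus $\Phi$ minimizes $F_\lambda$. Every other minimizer forms a saddle point with the same $\Delta$, and so also satisfies (8). From now on, $\Phi$ is any minimizer.

Let $\rho=\|\Delta\|_F$. For all feasible $\Phi'$ and all $\lambda'>0$,

$$\lambda'\rho^2+F_{\lambda'}(\Phi')\ge\|\Phi'(X+\Delta)\|_F^2\ge\|Z\|_F^2=\lambda\rho^2+F_\lambda(\Phi).$$

If $\rho>0$, Lemma 1 shows that $\Phi$ is DR optimal at radius $\rho$ for the rescaled data. If $\rho=0$, this follows directly from (8).

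**Step 2: triangular truncation.** Let $\Pi_c$ project onto the span of the first $c$ rows of $X+\Delta$, with $\Pi_0=0$. Let $\mathcal T$ be the linear map that multiplies row $i$ of a matrix by $I-\Pi_{k_i}$. By (8), $\mathcal T(Z)=Z$. Also $\mathcal T(L(X+\Delta))=0$ for $L\in\mathcal L$. Hence

$$Z=\mathcal T(\Phi'(X+\Delta))\qquad\text{for every feasible }\Phi'. \tag{9}$$

The map $\mathcal T$ does not increase the norm of any row. It also obeys the classical logarithmic bound [14]

$$\|\mathcal T(A)\|_*\le\ell\|A\|_* . \tag{10}$$

To verify (10), let $I_c$ select the rows with $k_i=c$. Put $Q_c=\Pi_{c+1}-\Pi_c$ for $c<k$, and $Q_k=I-\Pi_k$. Then $\mathcal T(A)=\sum_{c\le c'}I_cAQ_{c'}$.

Put the pairs $c=c'$ in one group, and group the pairs $c<c'$ by the highest binary digit in which they differ. There are at most $\ell$ groups. Each group contributes a sum $\sum_\pi I^\pi AQ^\pi$, indexed by the common binary prefix $\pi$, in which the projections $I^\pi$ are mutually orthogonal, as are the $Q^\pi$. Such a sum is the average of $(\sum_\pi\varepsilon_\pi I^\pi)A(\sum_\pi\varepsilon_\pi Q^\pi)$ over independent signs $\varepsilon_\pi$. Its nuclear norm is therefore at most $\|A\|_*$.

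**Step 3: least squares at dyadic scales.** For the probability bound we may assume that $k$ is large. Let

$$b_j=2^j\lceil\ell\sqrt\nu\,\rceil,\qquad s_j=b_j/\nu,$$

and let $j_*$ be the first index with $b_{j_*}\ge\nu$. Then $1\le j_*\le\ell-1$ and $s_{j_*}\le2$. Put $c_j=\nu-b_j$ for $j<j_*$, and $c_{j_*}=0$.

The *level* of row $i$ is the least $j$ with $c_j\le k_i$. Let $P_j$ and $P_{\le j}$ be the coordinate projections onto the rows of level $j$ and of level at most $j$. Let $H_j$ consist of the first $c_j$ rows of $H$. Define

$$\Theta_j=[\,-P_{\le j}MHH_j^+,\ 0\,]\quad(j<j_*),\qquad \Theta_{j_*}=0,\qquad E_j=(P_{\le j}M+\Theta_j)H .$$

The matrix $P_{\le j}M$ vanishes in its first $c_j$ columns, so $P_{\le j}MH$ is independent of $H_j$. Thus $\|\Theta_j\|_F^2$ and $\nu\|E_j\|_F^2$ are combinations of the two kinds of variables in Lemma 3(a), with $c=c_j$ and with nonnegative weights of sum at most one. By Chebyshev's inequality and Lemma 3(b), outside an event of probability $C\sum_j1/b_j\lesssim1/\sqrt k$,

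$$\|\Theta_j\|_F^2\lesssim1/s_j,\quad \|E_j\|_F^2\lesssim s_j\quad(j\le j_*),\qquad \|H_j^+\|\le6/s_j\quad(j<j_*). \tag{11}$$

We assume (11) from here on, together with the almost sure event that each $H_j$ has full row rank.

**Step 4: a comparator of bounded operator norm.** For $j<j_*$, let $D_j=\Theta_j-P_{\le j}\Theta_{j+1}$. This matrix is supported on the rows of level at most $j$ and on the first $c_j$ columns. Every matrix with that support lies in $\mathcal L$. Since $D_jH=E_j-P_{\le j}E_{j+1}$, (11) gives

$$\|D_j\|_F^2\lesssim1/s_j,\qquad \|D_jH\|_F^2\lesssim s_j .$$

Telescoping in each row shows that

$$\Big(M+\sum_jD_j\Big)H=E,\qquad\text{where } E:=\sum_jP_jE_j .$$

Let $U_j$ project onto the left singular vectors of $D_j$ with singular value above $1/\ell$. Its rank is at most $\ell^2\|D_j\|_F^2$, and $(I-U_j)D_j$ satisfies the same support restriction as $D_j$. Set

$$\Psi_0=M+\sum_j(I-U_j)D_j\in M+\mathcal L,\qquad Y=\sum_jU_jD_jH .$$

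We have $\|U_jD_jH\|_*\le\ell\|D_j\|_F\|D_jH\|_F\lesssim\ell$. Only terms of index at least $j$ affect the rows of level $j$, and their bounds decrease geometrically. Therefore

$$\|\Psi_0\|\le2,\qquad \Psi_0H=E-Y,\qquad \|Y\|_*\lesssim\ell^2,\qquad \|P_j\Psi_0\|_F\lesssim s_j^{-1/2}. \tag{12}$$

**Step 5: the nuclear norm of the perturbation.** Let $\Psi=\Phi S$ and

$$\Omega=\max_j\sqrt{s_j}\,\|P_j\Psi\|_F .$$

Apply (9) with $\Phi'=\Psi_0S^{-1}$. This gives $Z=Z_1+Z_2$, where

$$Z_1=\mathcal T(\Psi_0S^{-1}\Delta-Y),\qquad Z_2=\mathcal T(E).$$

By (10)–(12) and $2\ell\alpha=\sqrt\lambda/2$,

$$\|Z_1\|_*\le\tfrac12\sqrt\lambda\,\|\Delta\|_*+C\ell^3,\qquad \|P_jZ_2\|_F\lesssim\sqrt{s_j}.$$

Now use $\lambda\Delta=\Phi^\top Z$ and $\|A^\top B\|_*\le\|A\|_F\|B\|_F$:

$$\begin{aligned}\lambda\|\Delta\|_*&\le\sqrt\lambda\,\|Z_1\|_*+\alpha\sum_j\|P_j\Psi\|_F\|P_jZ_2\|_F\\&\le\tfrac12\lambda\|\Delta\|_*+C\sqrt\lambda\,\ell^3+C\alpha\ell\,\Omega .\end{aligned}$$

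Absorbing the first term and dividing by $\sqrt\lambda=4\ell\alpha$, we obtain

$$\sqrt\lambda\,\|\Delta\|_*+\|Z_1\|_*\lesssim\ell^3+\Omega. \tag{13}$$

**Step 6: from the residual to the true cost.** Since $\Psi H=Z-\Phi\Delta$,

$$(\Psi-\Psi_0)H=(Z_2-E)+(Z_1-\Phi\Delta+Y).$$

Put $L_j=P_j(\Psi-\Psi_0)\in\mathcal L$. By (8) and (11)–(13), we can write $L_jH=R_j+R_j'$, where

$$\|R_j\|_F\lesssim\sqrt{s_j},\qquad \|R_j'\|_*\lesssim\ell^3+\Omega,\qquad \|L_j\|\le\Gamma:=4\ell\sqrt\kappa+2 .$$

Suppose first that $j\ge1$. Rows of level $j$ have $k_i<c_{j-1}$, so $L_j$ vanishes outside its first $c_{j-1}$ columns. That block equals $(R_j+R_j')H_{j-1}^+$. Taking its inner product with itself and using (11),

$$\|L_j\|_F^2\lesssim s_j^{-1}\big(\sqrt{s_j}\,\|L_j\|_F+\Gamma(\ell^3+\Omega)\big).$$

Consequently,

$$s_j\|L_j\|_F^2\lesssim1+\Gamma(\ell^3+\Omega). \tag{14}$$

Now let $j=0$. We may assume that $c_0\le k$, since otherwise $L_0=0$. Let $\bar L$ consist of the first $k$ columns of $L_0$, which contain all its nonzero entries, and let $\bar H$ consist of the first $k$ rows of $H$. Since $\bar H$ contains $H_0$, its $c_0$ largest singular values are at least $s_0/6$. Let $\bar\Pi$ project onto the corresponding left singular vectors. Then

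$$\bar L\bar\Pi=(R_0+R_0')\bar H^+\bar\Pi,\qquad \|\bar H^+\bar\Pi\|\le6/s_0,$$

so (14) holds for $\bar L\bar\Pi$ by the same argument. The remainder $\bar L(I-\bar\Pi)$ has rank at most $k-c_0\le b_0$ and operator norm at most $\Gamma$. It contributes at most $s_0b_0\Gamma^2\lesssim\ell^2\Gamma^2$ to $s_0\|L_0\|_F^2$.

Combining these bounds with (12) gives

$$\Omega^2\lesssim\Gamma(\ell^3+\Omega)+\ell^2\Gamma^2,\qquad\text{and hence}\qquad \Omega^2\lesssim\kappa\ell^4 .$$

Finally, by (2) and $\nu\le2k$,

$$\varsigma(K)\le\|\Psi\|_F^2\le\Omega^2\sum_j\frac1{s_j}\le\frac{2\Omega^2\nu}{b_0}\lesssim\kappa\,\ell^3\sqrt k . \qquad ∎$$
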